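# (α,δ)-EMG: Near-Optimal Almost Monotonic Graphs for Exact Nearest Neighbor Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The δ-EMG index of Xiang et al. has two accuracy parameters. The graph provides monotonic paths to a $(1/\delta)$-approximate nearest neighbor, and the search explores up to $\alpha$ times its current $k$-th distance. The graph is built without regard to $\alpha$. We ask how sparse it can become when it is built for the slack $\alpha=1+\varepsilon$, and we determine the exponent in every fixed dimension $d\ge3$. Every set of $n$ points in $\mathbb R^d$ has a graph with
$$n\,\varepsilon^{-\frac12\lfloor (d-1)/2\rfloor-o(1)}$$
edges on which search with slack $\alpha$ returns the **exact** top-$k$ neighbors, for every query, start node and $k$. The exponent is optimal, even if $k=1$ and an error factor $1/(1-\varepsilon)$ is allowed. It is at most half the exponent of Clarkson's graph for approximate greedy search. The main step is a bound on the number of edges needed to connect two separated point sets inside every slightly enlarged ball that meets both.

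## 1 Introduction

A graph index answers a nearest neighbor (NN) query by walking through the data toward the query. Xiang et al. [1] call a graph a *δ-error-bounded monotonic graph* (δ-EMG) if, for every query, every node has a strictly approaching path to a $(1/\delta)$-approximate NN. Their top-$k$ search continues until its frontier is $\alpha$ times farther away than the $k$-th candidate. They prove a rank-wise error bound for those runs in which a local optimum is found among the unreturned candidates.

Such a search can follow a path that briefly moves away from the query, so strict monotonicity is more than it needs. This suggests moving the error from the end of the path to the path itself: require an exact endpoint, but allow the distance to rise by a factor $\alpha$ along the way. How many edges does this take?

For $\alpha=1$ the answer is $\Theta(n^2)$ in every dimension $d\ge3$. **For $\alpha=1+\varepsilon$ and large $n$, we show that the optimal average degree is $\varepsilon^{-\frac12\lfloor (d-1)/2\rfloor\pm o(1)}$.** Thus dimensions three and four both need about $n/\sqrt\varepsilon$ edges, and dimensions five and six both need about $n/\varepsilon$.

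We make three contributions.

**Models.** We define the $(\alpha,\delta)$-EMG, which is the δ-EMG when $\alpha=1$. Its definition concerns only the first neighbor, but we show that it implies the rank-wise bound for every $k$. In particular, on a δ-EMG, a search that retains its candidates needs no local optimum hypothesis.

**Algorithms.** We construct an $(\alpha,1)$-EMG of the size stated above, with no dependence on the spread of the data. In odd dimensions a packing argument suffices. In even dimensions that argument loses a factor $\varepsilon^{-1/4}$, which we recover by a recursion on the shapes of Voronoi cells.

**Lower bounds.** We give point sets that force the same exponent. In odd dimensions the two bounds differ by a factor $O(\log(1/\varepsilon))$.

Our results concern index size in fixed dimension. We do not bound query time or report experiments.

## 2 Related Work

We discuss the geometric tools first and the graph indexes second.

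### 2.1 Non-Graph-Based ANN Search

Approximate NN (ANN) search in fixed dimension is closely tied to polytope approximation. Dudley [2] and Bronshteyn and Ivanov [3] approximate a convex body in $\mathbb R^{j+1}$ with $O(\varepsilon^{-j/2})$ facets or vertices. Our packing arguments use their device of adding a normal vector to a boundary point. Arya, da Fonseca and Mount [4, 5] count Macbeath regions near the boundary of a convex body and arrange them in a hierarchy. The neighborhoods in Section 5.4 are a form of these regions, and Lemma 7 adapts their counting bound to almost flat sets.

### 2.2 Graph-Based ANN Search

**Graphs for greedy search.** Graphs with a $(1+\varepsilon)$ guarantee for all queries go back to Arya and Mount [6]. Clarkson [7] obtains $O(n\varepsilon^{-(d-1)/2}\log(\Psi/\varepsilon))$ edges, where $\Psi$ is the spread. Lu and Tao [8] obtain $n\varepsilon^{-O(d)}$ edges together with fast queries.

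**Search with slack.** Al-Jazzazi et al. [9] analyze the stopping rule used here, under the name adaptive beam search. They prove that $\alpha=3$ is exact on navigable graphs. Agrawal and Shiragur [10] prove the rank-wise factor $(a+1)/(a\alpha-1)$ on the $a$-reachable graphs of Indyk and Xu [11], which gives exactness at $a=2/\varepsilon$. These results analyze given families of graphs, whereas we minimize over all graphs.

**Local spanners.** Ashur and Har-Peled [12] study graphs on planar point sets whose paths stay in a given region or in a slight enlargement of it. Their reduction to $(1+\varepsilon^2)$-spanners would give $O(n\varepsilon^{-2(d-1)})$ edges for our problem. They also combine well-separated pairs [13] with Delaunay edges across each pair. Section 5.1 follows that scheme. For $d\ge3$ a pair can have quadratically many Delaunay edges, and our main work is to replace them with a small set.

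## 3 Preliminaries

Table 1 collects the notation. The dimension $d\ge3$ is fixed. Implied constants, and the positive constants $c$ and $C$, depend only on $d$. Logarithms are binary.

**Table 1: Notation**

| Notation | Description |
|---|---|
| $V$ | A set of $n\ge 2$ points in $\mathbb R^d$ |
| $G=(V,E)$ | A directed graph on $V$ |
| $\mathrm{Ball}(q,r)$ | The closed Euclidean ball with center $q$ and radius $r$ |
| $v_{(i)}$, $r_{(i)}$ | The true and the returned $i$-th nearest neighbor of $q$ |
| $m$ | $\lfloor (d-1)/2\rfloor$ |

**Definition 1 (δ-Error-Bounded Answer [1]).** Let $0<\delta\le1$ and $k\le n$. An answer consisting of $k$ distinct points is *δ-error-bounded* if $|q-r_{(i)}|\le|q-v_{(i)}|/\delta$ for all $i\le k$. It is *exact* if this holds with $\delta=1$.

## 4 How to Achieve Exact Search with Slack

### 4.1 Search with Slack on a Proximity Graph

**Algorithm 1: Top-$k$ search with slack $\alpha\ge1$**

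1. Set $D\gets\{v_s\}$, where $v_s$ is the start node.
2. Let $r$ be the $k$-th smallest distance from $q$ to $D$, or $\infty$ if $|D|<k$.
3. If some unexpanded $u\in D$ has $|q-u|\le\alpha r$, expand the closest one by adding its out-neighbors to $D$, and go to step 2.
4. Return the $k$ points of $D$ closest to $q$.

Up to ties, this is the search of [9]. Algorithm 3 of [1], as printed, differs in two ways: it discards some candidates, and it tests a node's distance after expanding it. We retain all candidates and test first. Testing first is essential to the size question, since one expansion at arbitrary distance would let a star graph simulate a linear scan.

### 4.2 Almost Monotonic Graphs

**Definition 2 (α-Monotonic Path).** A path $(v_1,\dots,v_t)$ is *α-monotonic* for $q$ if $|q-v_j|<\alpha|q-v_i|$ whenever $i<j$.

**Definition 3 ($(\alpha,\delta)$-EMG).** Let $\alpha\ge1$ and $0<\delta\le1$. A graph is an $(\alpha,\delta)$-EMG if, for every $q\in\mathbb R^d$, every node starts an α-monotonic path that ends within distance $|q-v_{(1)}|/\delta$ of $q$.

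Because the definition covers all queries, it also controls neighbors of higher rank. The proof adapts the shrinking argument by which Delaunay graphs are shown to be connected inside balls (see, e.g., [12]).

**Lemma 1.** *In an $(\alpha,\delta)$-EMG, let $u,v\in V$ satisfy $|q-u|\le r$ and $|q-v|<\delta r$. Then there is a path from $u$ to $v$ inside $\mathrm{Ball}(q,\alpha r)$.*

*Proof.* Let $S$ be the set of nodes reachable from $u$ inside $\mathrm{Ball}(q,\alpha r)$, and suppose $v\notin S$. Put $q_t=v+t(q-v)$. Take the least $t\in[0,1]$ for which $\mathrm{Ball}(q_t,tr)$ contains some $w\in S$. Then $t>0$, and the interior of this ball contains no point of $S$.

Follow the α-monotonic path from $w$ for the query $q_t$. It stays in $\mathrm{Ball}(q_t,\alpha tr)$, which lies in $\mathrm{Ball}(q,\alpha r)$ because $|q-q_t|\le(1-t)r$. So its endpoint belongs to $S$. But the endpoint is within distance $|q_t-v|/\delta<tr$ of $q_t$, a contradiction. ∎

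**Theorem 1.** *On an $(\alpha,\delta)$-EMG, Algorithm 1 with slack $\alpha$ returns a δ-error-bounded answer for every query, start node and $k$. On a δ-EMG, it returns a $\delta'$-error-bounded answer, where*
$$\delta'=\min\{1,\ \delta+(1+\delta)(\alpha-1)/2\}.$$

*Proof.* Lemma 1 with $q=v$ shows that the graph is strongly connected, so at least $k$ nodes are discovered. Let $r=|q-r_{(k)}|$. At termination, every discovered node in $\mathrm{Ball}(q,\alpha r)$ has been expanded. By Lemma 1 with $u=r_{(k)}$, every $v$ with $|q-v|<\delta r$ has been discovered.

If $|q-v_{(i)}|<\delta r$, it follows that $|q-r_{(i)}|=|q-v_{(i)}|$. Otherwise $|q-r_{(i)}|\le r\le|q-v_{(i)}|/\delta$. This proves the first claim.

For the second, it suffices to show that every $v$ with $|q-v|<\delta'r$ is discovered. Move $q$ toward $v$ by $t=\min\{|q-v|,(\alpha-1)r/2\}$, reaching $q'$. Then $|q'-r_{(k)}|\le r+t$ and $|q'-v|<\delta(r+t)$. Lemma 1 for a $(1,\delta)$-EMG gives a path from $r_{(k)}$ to $v$ inside $\mathrm{Ball}(q',r+t)\subseteq\mathrm{Ball}(q,\alpha r)$. ∎

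For $\delta=(a-1)/(a+1)$, the factor $1/\delta'$ is the one proved in [10] for $a$-reachable graphs. Theorem 1 extends it to all δ-EMGs.

It remains to determine how sparse an $(\alpha,1)$-EMG can be. This is our main result.

**Theorem 2.** *Let $0<\varepsilon\le1/4$ and $\alpha=1+\varepsilon$.*

1. *Every $n$-point set in $\mathbb R^d$ has an $(\alpha,1)$-EMG with $n\,\varepsilon^{-m/2}\,2^{O(\sqrt{\log(1/\varepsilon)})}$ edges. For odd $d$, $O(n\,\varepsilon^{-m/2}\log(1/\varepsilon))$ edges suffice.*
2. *For every $n\ge2$ there is an $n$-point set with the following property. If Algorithm 1, with slack $\alpha$ and $k=1$, returns a $(1-\varepsilon)$-error-bounded answer on $G$ for every query and start node, then $G$ has $\Omega(n\min\{n,\varepsilon^{-m/2}\})$ edges.*

By Theorem 1, part 2 applies to every $(\alpha,\delta)$-EMG with $\delta\ge1-\varepsilon$. We prove part 1 in Section 5 and part 2 in Section 6.

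## 5 Algorithms for the $(\alpha,1)$-EMG

### 5.1 Construction from Bridges

A pair $(A,B)$ of nonempty finite sets is *separated* if
$$\mathrm{dist}(A,B)\ge\tfrac13\,\mathrm{diam}(A\cup B)>0.$$
Passing to nonempty subsets of $A$ and $B$ preserves this property. Write $X=A\cup B$, and call $A$ and $B$ its *sides*. Let $\mathcal L$ be the space of functions on $X$ of the form $x\mapsto s|x|^2+\langle y,x\rangle+t$.

**Definition 4 (Bridge).** A function $f\in\mathcal L$ is *touching* if it is nonnegative on $X$ and has a zero on each side. Given $\eta>0$, a pair $(a,b)\in A\times B$ *serves* $f$ if $f(a),f(b)\le\eta\max_Xf$. An *η-bridge* is a set of pairs such that every touching function is served by one of them.

**Lemma 2.** *Let $F$ be an η-bridge of a separated pair with $\mathrm{diam}\,X=\Delta$. If $\mathrm{Ball}(q,r)$ meets both sides, then $\mathrm{Ball}(q,r+4\eta\Delta)$ contains both points of some pair in $F$.*

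*Proof.* Take a smallest ball $\mathrm{Ball}(q',r')\subseteq\mathrm{Ball}(q,r)$ that meets both sides. If its interior contained a point of one side, we could shrink it about a point of the other side. Hence $f(x)=|x-q'|^2-r'^2$ is touching.

We have $r'\ge\Delta/6$ and $\max_Xf\le2r'\Delta+\Delta^2$. Also $f(x)\ge2r'(|x-q'|-r')$ on $X$. So both points $x$ of a pair serving $f$ satisfy
$$|x-q'|-r'\le\eta\big(\Delta+\Delta^2/(2r')\big)\le4\eta\Delta.\qquad∎$$

**Algorithm 2: Construct a $(1+\varepsilon,1)$-EMG**

1. Choose the integer $s$ with $\eta=2^{-s}\in(\varepsilon/64,\varepsilon/32]$.
2. Put $V_i=V$ for all sufficiently negative $i$. For larger $i$, let $V_i$ be a maximal subset of $V_{i-1}$ with pairwise distances at least $2^i$.
3. For each $i$, partition $\mathbb R^d$ into grid cubes of diameter $\rho=2^i$. For each two cubes $Q,Q'$ that meet $V_{i-s}$ and satisfy $13\rho\le\mathrm{dist}(Q,Q')\le33\rho$, add an η-bridge of $(V_{i-s}\cap Q,\ V_{i-s}\cap Q')$, with edges in both directions.

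The pairs in step 3 have diameter at most $35\rho$, so they are separated. Let $\beta(\eta)$ be the supremum, over all separated pairs in $\mathbb R^d$, of the minimum size of an η-bridge divided by $|X|$.

**Lemma 3.** *Algorithm 2 produces a $(1+\varepsilon,1)$-EMG. With minimum bridges it has $O(n\beta(\eta)\log(1/\varepsilon))$ edges.*

*Proof.* We claim that any $u,v\in V\cap\mathrm{Ball}(q,r)$ are joined by a path inside $\mathrm{Ball}(q,r+\varepsilon\ell/3)$, where $\ell=|u-v|$. We use induction on $\ell$, simultaneously for all balls. The case $\ell=0$ is trivial.

Choose $\rho=2^i$ with $16\rho\le\ell<32\rho$. There are $u',v'\in V_{i-s}$ within $2\eta\rho$ of $u,v$, respectively. Since $15\rho\le|u'-v'|\le33\rho$, their cubes are paired in step 3. Lemma 2, applied to $\mathrm{Ball}(q,r+2\eta\rho)$, gives an edge $(a,b)$ inside $\mathrm{Ball}(q,r+142\eta\rho)$ with $|u-a|,|b-v|\le2\rho\le\ell/8$. Join $u$ to $a$ and $b$ to $v$ by induction. The claim follows from
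$$142\eta\rho+\frac{\varepsilon\ell}{24}\le\Big(\frac{142}{512}+\frac1{24}\Big)\varepsilon\ell<\frac{\varepsilon\ell}3.$$

Now suppose $u$ is not a nearest neighbor of $q$. The claim gives a path from $u$ to $v_{(1)}$ whose nodes are within $(1+2\varepsilon/3)|q-u|$ of $q$. Follow it to the first node strictly closer to $q$ than $u$, and repeat from there. The result is α-monotonic and ends at a nearest neighbor.

To count edges, call a point *active* at scale $i$ if it belongs to a pair of sets processed at that scale. It belongs to $O(1)$ such pairs, and it has a partner in $V_{i-s}$ within distance $35\rho$. Points of $V_{i+7}$ are at least $128\rho$ apart. Hence the active points in $V_{i+7}$ have distinct partners, all outside $V_{i+7}$. At most $2(|V_{i-s}|-|V_{i+7}|)$ points are therefore active at scale $i$. Summing over $i$ gives at most $2(s+7)n$. ∎

### 5.2 Coordinates for a Separated Pair

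It remains to bound $\beta$. We use the classical maximum-determinant basis.

**Lemma 4.** *Every compact set $S$ in a finite-dimensional real vector space contains a basis of its span in which each element of $S$ has all coefficients in $[-1,1]$.*

*Proof.* Choose a basis in $S$ of maximum absolute determinant and apply Cramer's rule. ∎

Fix a separated pair, and let $N=\dim\mathcal L\le d+2\le2m+4$. Apply Lemma 4 to the evaluation functionals of the points of $X$, obtaining points $x_1,\dots,x_N$. Identify $f\in\mathcal L$ with $(f(x_1),\dots,f(x_N))\in\mathbb R^N$, with the Euclidean norm $|f|$. Then
$$f(x)=\langle e_x,f\rangle\quad\text{with}\quad|e_x|\le\sqrt N\qquad(x\in X).$$
The constant function is $\mathbf 1=(1,\dots,1)$. Define
$$\Pi=\{f\in\mathcal L: f\ge0\text{ on }X,\ \langle\mathbf 1,f\rangle=1\},\qquad P_v=\{f\in\Pi:f(v)=0\}.$$
The polytope $P_v$ is a projective version of the Voronoi cell of $v$. Every $f\in\Pi$ satisfies
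$$1/\sqrt N\le|f|\le1,\qquad\max_Xf\ge1/N.\tag{1}$$

Let $\Gamma$ be the set of touching functions in $\Pi$. By homogeneity, a nonempty set of pairs is a bridge once it serves all of $\Gamma$.

Let $p_v\in P_v$ be the normalized multiple of $x\mapsto|x-v|^2$. Separation gives
$$p_v(x)\ge\frac1{9N}\quad\text{for all $x$ on the side opposite to $v$.}\tag{2}$$
Each packing argument below uses the inequality
$$|y+z|^2\ge4\langle y,z\rangle.\tag{3}$$

### 5.3 Bridges by Packing

**Lemma 5.** *For $0<\eta\le1$, we have $\beta(\eta)=O(\eta^{-(d-1)/4})$.*

*Proof.* Start with one arbitrary pair. While some $f\in\Gamma$ is unserved, select it and add a pair $(a_f,b_f)$ of its zeros. No pair is added twice, so the resulting bridge has at most $|A||B|$ pairs.

For each selected $f$, with zeros $a=a_f$ and $b=b_f$, put
$$T_f=\{sf-te_a-t'e_b:\ s,t,t'\in[1,2]\}.$$
The vector $f$ is orthogonal to $e_a$ and $e_b$. Since $\langle e_a,\mathbf 1\rangle=1$, we have $|e_a|\ge1/\sqrt N$. Pairing with $p_a$ shows that $e_b$ is at distance at least $1/(9N)$ from the line $\mathbb Re_a$. With (1), this shows that $T_f$ has three-dimensional volume at least $c$.

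Suppose $g$ was selected before $f$. Take points $sf-y\in T_f$ and $s'g-y'\in T_g$, where $y,y'$ are the combinations of evaluation vectors. The pair of $g$ does not serve $f$, so (3) and (1) give
$$|(sf-y)-(s'g-y')|^2\ge4\langle sf-s'g,\,y'-y\rangle=4s\langle f,y'\rangle+4s'\langle g,y\rangle>4\eta/N.$$
Thus the $\sqrt{\eta/N}$-neighborhoods of the sets $T_f$ are disjoint. Each has volume at least $c\eta^{(N-3)/2}$, and all lie in a ball of radius $C$. So the bridge has $O(\eta^{-(d-1)/2})$ pairs. The geometric mean of the two bounds is $O(|X|\eta^{-(d-1)/4})$. ∎

For odd $d$ we have $(d-1)/4=m/2$, as required. For even $d$, the exponent is too large by $1/4$.

### 5.4 Bridges by Recursion

Fix $0<h\le h_0$, where $h_0<1$ is a small constant chosen in Lemma 7.

**Definition 5 (Thin and Fat Points).** A point $v\in X$ is *thin* if $P_v$ lies within distance $h$ of an affine subspace of dimension at most $m+1$. Otherwise it is *fat*.

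We show that all fat points can be replaced by a few substitutes, while each thin point takes part in only a few subproblems. Both counts have exponent $m/2$.

**Lemma 6.** *For $0<\eta\le1$ there is a set $R\subseteq X$ with $|R|\le Ch^{-C}\eta^{-m/2}$ such that every fat $v$ has a substitute $\hat v\in R$, on the same side, with $f(\hat v)\le\eta\max_Xf$ for all $f\in P_v$.*

*Proof.* Put $\tau=\eta/(10N)$.

*Step 1: a large set of functions for each fat point.* Let $v$ be fat, and let $f_v$ be the sum of the basis that Lemma 4 selects from $P_v$. Then $f_v(v)=0$ and $|f_v|\le N$. Every $f\in P_v$ satisfies $f\le f_v$ pointwise on $X$.

By fatness, we can choose $g_0,\dots,g_{m+2}\in P_v$ so that each $g_j$ with $j\ge1$ is farther than $h$ from the affine hull of its predecessors. The differences $g_j-g_0$ span a parallelepiped of volume at least $h^{m+2}$. They are orthogonal to $\mathbf 1$, so $g_0$ is at distance at least $1/\sqrt N$ from their span. All the $g_j$ are orthogonal to $e_v$, so $\mathbf 1$ is at distance at least $1/\sqrt N$ from their span. Hence $N\ge m+4$, and
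$$Z_v=\Big\{f_v+\sum_{j=0}^{m+2}t_jg_j+t\mathbf 1:\ t_j,t\in[0,1]\Big\}$$
has $(m+4)$-dimensional volume at least $h^{m+2}/N$. Its elements have norm at most $3N$. Every $g\in Z_v$ attains its minimum $t$ at $v$, so
$$g-\min_Xg\ \ge\ f_v\quad\text{on }X.\tag{4}$$

*Step 2: a few flats meet all these sets.* By the Cauchy–Binet formula, the projection of $Z_v$ onto some set $I$ of $m+4$ coordinates has volume at least $ch^{m+2}$. This projection is a parallelepiped with edges of length at most $C$. Its edge matrix therefore has least singular value $\Omega(h^{m+2})$, and it contains a ball of radius $\Omega(h^{m+2})$. So it contains a point of the lattice $\sigma\mathbb Z^I$, where $\sigma$ is a sufficiently small constant times $h^{m+2}$.

Consequently, every $Z_v$ meets one of the flats
$$H=\{g\in\mathbb R^N:g_I=z\},\qquad|I|=m+4,\quad z\in\sigma\mathbb Z^I,\quad|z|\le3N.$$
There are at most $Ch^{-C}$ such flats, and each has dimension $N-m-4\le m$.

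*Step 3: approximate minimizers on a flat.* Fix $H$, and let $\pi$ be the orthogonal projection onto its direction space. For each $g\in H$ with $|g|\le3N$, choose a minimizer $x_g\in X$ of $g$, and put $z_g=g-\pi e_{x_g}\in H$. By (3),
$$[g(x_{g'})-g(x_g)]+[g'(x_g)-g'(x_{g'})]=\langle g-g',\,\pi(e_{x_{g'}}-e_{x_g})\rangle\le\tfrac14|z_g-z_{g'}|^2.$$
Both brackets are nonnegative. Choose a maximal family of functions $g'$ whose points $z_{g'}$ are pairwise farther than $\sqrt\tau$ apart. These points lie in a bounded part of $H$, so there are $O(\tau^{-m/2})$ of them. Put their minimizers $x_{g'}$ into $R$. Then every $g\in H$ with $|g|\le3N$ comes within $\tau$ of its minimum at some point of $R$.

Do this for every $H$. For a fat $v$, take $g\in Z_v$ lying on one of the flats. By (4), some $\hat v\in R$ has $f_v(\hat v)\le\tau$. Thus $f(\hat v)\le\tau\le\eta\max_Xf$ for all $f\in P_v$. In particular $p_v(\hat v)<1/(9N)$, so by (2) the point $\hat v$ is on the side of $v$. ∎

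We now define the subproblems. For $f,g\in\Pi$, put
$$M(f,g)=\max_{x\in X}\frac{g(x)+h}{f(x)+h},\qquad\kappa(f,g)=\max\{M(f,g),M(g,f)\}.$$
Note that $\kappa(f,f')\le\kappa(f,g)\kappa(g,f')$. Let $\mathcal G$ be a maximal subset of $\Gamma$ in which $\kappa>2$ for all distinct elements. For all $f\in\Pi$ and $\Lambda\ge1$,
$$|\{g\in\mathcal G:\kappa(f,g)\le\Lambda\}|\le(1+2\Lambda^2)^N.\tag{5}$$
To see this, use the norm $\|y\|=\max_x|y(x)|/(f(x)+h)$ on $\mathcal L$. The functions $g+h\mathbf 1$ in question have norm at most $\Lambda$. For any two of them, some $x$ satisfies, after exchanging their names if necessary,
$$g(x)-g'(x)>g'(x)+h\ge(f(x)+h)/\Lambda.$$
So they are $1/\Lambda$-separated, and comparing volumes gives (5). Since $\kappa$ is bounded on $\Pi$, the set $\mathcal G$ is finite.

For $g\in\mathcal G$, let
$$X_g=\{v\in X:\ v\text{ is thin, and }\kappa(f,g)\le2\text{ for some }f\in P_v\cap\Gamma\}.$$

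**Lemma 7.** *Every thin point belongs to $O(h^{-m/2})$ of the sets $X_g$.*

*Proof.* Let $v$ be thin. Put $C_1=N+2N^{3/2}$ and $\Lambda=4C_1+1$. Let $S$ be a maximal subset of $P_v\cap\Gamma$ in which $\kappa>\Lambda$ for all distinct elements. If $v\in X_g$, then $\kappa(f,g)\le2\Lambda$ for some $f\in S$. By (5), it suffices to prove $|S|=O(h^{-m/2})$.

For $f\in S$, apply Lemma 4 to the vectors $e_x/(f(x)+h)$, obtaining points $y_1,\dots,y_N\in X$. Define
$$\psi_f=\sum_{j=1}^N\frac{h\,e_{y_j}}{f(y_j)+h},\qquad\text{so that}\quad|\psi_f|\le N^{3/2}.$$
For $g\in\Pi$ the function $g+h\mathbf 1$ is positive, so the choice of basis gives
$$\langle\psi_f,g-f\rangle=h\Big(\sum_{j}\frac{g(y_j)+h}{f(y_j)+h}-N\Big)\ge h\,(M(f,g)-N).$$

Let $U$ be the direction space of the affine subspace that witnesses thinness, and let $\pi$ be the orthogonal projection onto $U$. For $g\in P_v$, the component of $g-f$ orthogonal to $U$ has length at most $2h$. Therefore
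$$\langle\pi\psi_f,\pi(g-f)\rangle\ge h\,(M(f,g)-C_1)\qquad(g\in P_v).\tag{6}$$

The function $f$ has a zero on the side opposite to $v$. By (2), $hM(f,p_v)\ge1/(9N)$. Choose $h_0$ so that $C_1h_0\le1/(18N)$ for all $N\le d+2$. Then (6) with $g=p_v$, together with $|p_v-f|\le2$, gives $|\pi\psi_f|\ge1/(36N)$. So each segment
$$J_f=\{\pi f-t\,\pi\psi_f:\ 1\le t\le2\}\subset U$$
has length at least $c$.

For distinct $f,g\in S$ and $t,t'\in[1,2]$, inequalities (3) and (6) give
$$\begin{aligned}|(\pi g-t'\pi\psi_g)-(\pi f-t\pi\psi_f)|^2&\ge4t\langle\pi\psi_f,\pi(g-f)\rangle+4t'\langle\pi\psi_g,\pi(f-g)\rangle\\&\ge4h\,(\kappa(f,g)-4C_1)>4h.\end{aligned}$$
Hence the $\sqrt h$-neighborhoods of these segments in $U$ are disjoint. Each has volume at least $ch^{(\dim U-1)/2}\ge ch^{m/2}$, and all lie in a ball of radius $C$. This bounds $|S|$. ∎

**Theorem 3.** *For $0<\eta\le1/2$, we have $\beta(\eta)\le\eta^{-m/2}\,2^{O(\sqrt{\log(1/\eta)})}$.*

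*Proof.* Let $K\ge\max\{3(d+2),1/h_0\}$ be a sufficiently large constant. For any $\eta\le1$, put $\eta'=\eta/(Kh)$, and let $F$ consist of:

- one arbitrary pair;
- all pairs of $A\times B$ with an endpoint in the set $R$ of Lemma 6;
- a minimum $\eta'$-bridge of $(A\cap X_g,B\cap X_g)$, for each $g\in\mathcal G$ for which both sets are nonempty.

We check that $F$ is an η-bridge. Let $f\in\Gamma$ have zeros $a\in A$ and $b\in B$. If $a$ is fat, then $(\hat a,b)$ serves $f$. If $b$ is fat, then $(a,\hat b)$ does.

Otherwise, choose $g\in\mathcal G$ with $\kappa(f,g)\le2$. Then $a,b\in X_g$, so the restriction of $f$ to $X_g$ is touching. Each $x\in X_g$ is a zero of some $f'$ with $\kappa(f,f')\le4$, which gives $f(x)\le3h$. The bridge for $X_g$ therefore contains a pair on which
$$f\le3h\eta'\le\eta/N\le\eta\max_Xf.$$

Lemmas 6 and 7 now give
$$\beta(\eta)\le Kh^{-K}\eta^{-m/2}+Kh^{-m/2}\beta(\eta').$$
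For $\varphi(\eta)=\eta^{m/2}\beta(\eta)$, this reads
$$\varphi(\eta)\le Kh^{-K}+K^{1+m/2}\varphi(\eta').\tag{7}$$

Given the target value of $\eta$, put $L=\sqrt{\log(1/\eta)}$ and fix $h=2^{-L}/K$. Each application of (7) multiplies the argument by $2^L$. After $\lceil L\rceil$ applications, the argument first lies in $[1,2^L)$. There any single pair is a bridge, so $\varphi\le2^{Lm/2}$. Hence
$$\varphi(\eta)\le K^{(1+m/2)\lceil L\rceil}\big(\lceil L\rceil Kh^{-K}+2^{Lm/2}\big)=2^{O(L)}.\qquad∎$$

Lemma 3, Lemma 5 and Theorem 3 together prove part 1 of Theorem 2.

**Complexity of Algorithm 2.** The recursion is needed only for the analysis. Each separated pair in Algorithm 2 has $|X|=O(\varepsilon^{-d})$ points. Whether $f$ is touching, and which pairs serve it, is determined by the signs of $f(x)$ and $f(x)-\eta f(y)$ for $x,y\in X$. These $O(|X|^2)$ linear forms have $|X|^{O(1)}$ sign patterns, which can be enumerated in polynomial time. Greedy set cover then finds a bridge within a factor $O(\log(1/\varepsilon))$ of the minimum. Only scales within a constant factor of an interpoint distance change the nets or contribute edges. So, at the cost of one more logarithmic factor in size, the graph can be built in time polynomial in $n$ and $1/\varepsilon$ on a real RAM with floor and logarithm operations.

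## 6 Lower Bound

We use a discrete version of the classical example of points on two skew flats.

*Proof of Theorem 2, part 2.* Work in a subspace $\mathbb R^m\times\mathbb R^m\times\mathbb R$ of $\mathbb R^d$. Let $W$ be a nonempty subset of the lattice $6\sqrt\varepsilon\,\mathbb Z^m$ inside the unit ball, and put
$$A=\{(x,0,1):x\in W\},\qquad B=\{(0,y,-1):y\in W\}.$$
We show that every edge from $A$ to $B$ is forced.

Fix $a=(x,0,1)$ and $b=(0,y,-1)$, and consider queries $q=(x,y,z)$. At $z=-1$ we have $|q-b|\le1$ and $|q-a|\ge2$. At $z=1$ the roles are reversed. Since $\varepsilon\le1/4$, some $z\in[-1,1]$ gives
$$|q-b|=(1-2\varepsilon)|q-a|.$$
For this query, $a$ is not a $(1-\varepsilon)$-error-bounded answer. Also $|q-a|^2\le5$.

Replacing $x$ by $x'$ in $a$ increases its squared distance from $q$ by $|x-x'|^2$, and similarly for $b$. So every $w\in(A\cup B)\setminus\{a,b\}$ satisfies
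$$|q-w|^2\ge|q-b|^2+36\varepsilon>(1+\varepsilon)^2|q-a|^2,$$
because $(1+\varepsilon)^2-(1-2\varepsilon)^2\le6\varepsilon$. If the edge $(a,b)$ is absent, the search started at $a$ expands no other node and returns $a$. Thus all $|W|^2$ edges are present.

We can choose $|W|=\Theta(\min\{n,\varepsilon^{-m/2}\})$ with $2|W|\le n$. Take $\lfloor n/(2|W|)\rfloor$ translates of $A\cup B$ at mutual distance more than $10$, and place the remaining points equally far from them. The argument holds in every translate, so at least $n|W|/4$ edges are forced. ∎

## 7 Conclusion

We studied graph indexes built for the slack of the search that runs on them. With slack $1+\varepsilon$, the optimal exponent of $1/\varepsilon$ for exact top-$k$ search is $\frac12\lfloor(d-1)/2\rfloor$ in every fixed dimension $d\ge3$. Allowing any $\delta\ge1-\varepsilon$ does not lower it. We have not determined whether the lower-order factors in Theorem 2 are necessary, nor the optimal size when $1-\delta$ is much larger than a positive slack $\alpha-1$.
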